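\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\Disc}{Disc}

\begin{document}

\title[Regularization of Hamiltonian eigenvalue problems]{Dimension-free regularization of Hamiltonian eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every complex or real Hamiltonian matrix of spectral norm at most one lies within distance $\eps$ of a matrix of the same class which is made normal by a symplectic similarity with condition number at most $C\eps^{-p}$. The constants do not depend on the order $2n$: one can take $p=32$ in the complex case and $p=98$ in the real case. The proof includes a dimension-free bound for unstructured matrices, which answers a question of Davidson, Herrero and Salinas. If a factor $n^2$ is allowed, we obtain the optimal exponent $p=1$.
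\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

The sensitivity of the spectrum of a diagonalizable matrix $B$ is controlled by $\kappa_V(B)$, the least condition number of a basis of eigenvectors. This quantity can be arbitrarily large. When a backward error of size $\eps$ is acceptable, however, the data may be replaced by any matrix within that distance, and one would like to know how well conditioned the best replacement is. For a structured problem the replacement should keep the structure, and with it the symmetries of the spectrum.

For Hamiltonian matrices, Butt\`a and Noschese \cite{BN12} studied the structured perturbations with the largest first-order effect on a simple eigenvalue. By their analysis and that of \cite{KKT06}, the structured condition number is at least half the unstructured one. The structure therefore gives little protection against ill-conditioning. The same fact suggests that Hamiltonian perturbations may be strong enough to remove it. This is the question we address, for finite perturbations and all eigenvalues at once.

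In the unstructured case, Davies \cite{D07} conjectured that every matrix of order $N$ and norm at most one is within distance $\eps$ of a matrix with $\kappa_V\le C_N/\eps$. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS21} proved this with $C_N=O(N^{3/2})$ by adding a Gaussian matrix. Real perturbations were treated, with a logarithmic loss, in \cite{JSS21,BGKS20}; see \cite{C26} for a deterministic construction and \cite[\S14.3]{EKN26} for a recent survey. Gaussian perturbations cannot give a bound free of $N$, since their own eigenvalue condition numbers are of order $\sqrt N$ \cite{BD20}. Whether such a bound exists is a question of Davidson, Herrero and Salinas \cite{DHS89}, recalled in \cite{BKMS21}. To our knowledge it has remained open, even without structure and with arbitrary dependence on $\eps$.

We show that a dimension-free bound exists, that it is polynomial in $1/\eps$, and that it can be achieved within the complex [real] Hamiltonian class by a complex [real] symplectic similarity. Nothing is assumed on the spectrum. In particular, we allow imaginary eigenvalues that no small Hamiltonian perturbation can move off the axis \cite{ABKMM11}. We also prove the Hamiltonian form of Davies' conjecture, with the bound $Cn^2/\eps$. These are existence results, and the exponents in the dimension-free bounds are not claimed to be optimal.

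The perturbations are built from maximizers of an averaged log-determinant with a Frobenius-norm penalty. Comparing a maximizer with its rank-one modifications gives estimates in the spectral norm, in which the order does not appear. The use of a grid comes from pseudospectral shattering \cite{BGKS23}, and integral resolvent bounds along contours are central in \cite{HS09}. Maximizing a polynomial in order to stay away from its zeros is familiar from plank problems \cite{GKP23}.

Section \ref{sec:2} contains the variational principle and the result for complex matrices. Hamiltonian and real matrices are treated in Section \ref{sec:3}. Section \ref{sec:4} gives two examples, and Section \ref{sec:5} collects some closing comments.

\section{Dimension-free regularization of complex matrices}
\label{sec:2}

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\cond(V)=\|V\|\,\|V^{-1}\|$. Scalars also stand for multiples of the identity. We write $a\lesssim b$ if $a\le Cb$ with an \emph{absolute} constant $C$. Suppose that an eigenvector matrix $V$ of $B$ is split into column blocks $V_j$, and let $W_j$ be the corresponding row blocks of $V^{-1}$. Rescaling the blocks so that $\|V_j\|=\|W_j\|$ gives (cf.\ \cite{D83})
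\begin{equation}
\label{blocks}
\kappa_V(B)\le\sum_j\|V_j\|\,\|W_j\|\;.
\end{equation}
In particular, $\kappa_V(B)$ is at most the sum of the norms of the spectral projectors of the distinct eigenvalues.

With $J=\left(\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right)$, the complex and real Hamiltonian matrices form the spaces
\[
\mc H_{\bb C}=\{JH\colon H=H^*\in\bb C^{2n\times2n}\}\;,\qquad \mc H=\mc H_{\bb C}\cap\bb R^{2n\times 2n}\;.
\]
A matrix $S$ is symplectic if $S^*JS=J$. We let $\mc S$ denote one of the real linear spaces
\[
\bb C^{N\times N}\;,\qquad \rmi\,\bb R^{N\times N}\;,\qquad \mc H_{\bb C}\;,\qquad \mc H\;.
\]
Real matrices are multiplied by $\rmi$ so that, in the last three cases, the spectrum is symmetric about the imaginary axis. Let $\mc S_1$ be the set of rank-one elements of $\mc S$ with unit norm. Every $E\in\mc S$ can be written as
\begin{equation}
\label{top}
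E=E'+\|E\|\,Y\;,\qquad Y\in\mc S_1\;,\quad E'\in\mc S\;,\quad \tr(Y^*E')=0\;.
\end{equation}
This follows from the singular value decomposition of $E$ in the first two cases, and from the spectral decomposition of $J^{-1}E$ in the other two.

\begin{proposition}
\label{prop:var}
Let $\mu$ be a compactly supported probability measure on $\bb C$. Let $f(z,B)$ be a polynomial in $z$ and the entries of $B$ such that $s\mapsto f(z,B+sY)$ has degree at most $r$ whenever $Y$ has rank one. Assume that
\[
F(B):=\frac1r\int\log|f(z,B)|\,d\mu(z)
\]
is not identically $-\infty$ on $\mc S$. Then, for any $A\in\mc S$ and $\eps>0$, the function
\begin{equation}
\label{Phi}
\Phi(B):=F(B)-\eps^{-2}\|B-A\|_F^2
\end{equation}
attains its maximum on $\mc S$, and every maximizer satisfies $\|B-A\|\le2\eps$.
\end{proposition}

\begin{proof}
The function $F$ is upper semicontinuous and grows at most logarithmically, so a maximizer $B$ exists and $F(B)$ is finite. Every polynomial $q$ of degree at most $r$ satisfies
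\begin{equation}
\label{mahler}
\frac1{2\pi}\int_0^{2\pi}\log|q(\cos\theta)|\,d\theta\ge\log|q(1)|-r\log4\;.
\end{equation}
Indeed, $\zeta^rq((\zeta+\zeta^{-1})/2)$ has at most $2r$ linear factors $\zeta-a$, and the mean of $\log|\zeta-a|$ on the unit circle is $\log\max\{1,|a|\}\ge\log|1-a|-\log2$.

Decompose $E=B-A$ as in \eqref{top} and put $B_\theta=A+E'+\|E\|\,Y\cos\theta\in\mc S$. By \eqref{mahler} and Fubini's theorem, the mean of $F(B_\theta)$ is at least $F(B)-\log4$. The mean of $\|B_\theta-A\|_F^2$ is $\|E\|_F^2-\|E\|^2/2$. Since $\Phi(B_\theta)\le\Phi(B)$, we get $\|E\|^2\le2\eps^2\log4\le4\eps^2$.
\end{proof}

\begin{theorem}
\label{teo:complex}
For each $\eps\in(0,1)$ there is a set $\Lambda_\eps\subset\bb C$ of cardinality $\lesssim\eps^{-9}$ with the following property. Every complex square matrix $A$ with $\|A\|\le1$ is within distance $\eps$ of a diagonalizable matrix $A'$ whose eigenvalues lie in $\Lambda_\eps$ and each have a spectral projector of norm $\lesssim\eps^{-1}$. In particular, $\kappa_V(A')\lesssim\eps^{-10}$.
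\end{theorem}

\begin{remark}
\label{rem:small}
In this theorem and in those of Section \ref{sec:3}, it is enough to treat $\eps$ below an absolute constant and to find a matrix at distance $\lesssim\eps$. The statements then follow by rescaling $\eps$. We do so in all the proofs.
\end{remark}

\begin{proof}[Proof of Theorem \ref{teo:complex}]
Let $h=1/\lceil\eps^{-9/2}\rceil$. Divide the square $|\Re z|,|\Im z|\le2$ into $M=16/h^2$ square cells $\Omega_k$ of side $h$. Their centers $c_k$ form the set $\Lambda_\eps$. Let $\mu_k$ be arc length on $\partial\Omega_k$ divided by $4h$. We apply Proposition \ref{prop:var} with
\[
\mc S=\bb C^{N\times N}\;,\qquad f(z,B)=\det(z-B)\;,\qquad r=1\;,\qquad \mu=\frac1M\sum_k\mu_k\;,
\]
and fix a maximizer $B$. Note that $\|B\|<2$.

\smallskip
\emph{Step 1: a functional calculus for $B$.} For unit vectors $u,v$, put $m(z)=v^*(z-B)^{-1}u$. Then
\[
\det(z-B-suv^*)=(1-s\,m(z))\det(z-B)\;.
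\]
Average the inequality $\Phi(B+suv^*)\le\Phi(B)$ over the circle $|s|=t$. By Jensen's formula,
\[
\int\log^+(t\,|m(z)|)\,d\mu(z)\le t^2/\eps^2\;.
\]
The choice $t=\rme/\tau$ gives $\mu\{|m|>\tau\}\le\rme^2/(\eps\tau)^2$ for all $\tau>0$. Hence, for any set $\mc I$ of $j$ indices,
\[
\frac1M\sum_{k\in\mc I}\int|m|\,d\mu_k\le\int_0^\infty\min\Big\{\frac jM,\frac{\rme^2}{\eps^2\tau^2}\Big\}\,d\tau=\frac{2\rme}\eps\sqrt{\frac jM}\;.
\]
Equivalently, $\sum_{k\in\mc I}\int_{\partial\Omega_k}|m|\,|dz|\le32\,\rme\sqrt j/\eps$. As $u,v$ are arbitrary, the resolvent is integrable along the grid, so no eigenvalue of $B$ lies on it. Let $P_k$ be the spectral projector of $B$ for $\Omega_k$. If $g_k$ are polynomials with $|g_k|\le\gamma$ on $\Omega_k$, Cauchy's formula yields
\begin{equation}
\label{calc}
\Big\|\sum_{k\in\mc I}g_k(B)P_k\Big\|\le\frac{14\,\gamma\sqrt j}\eps\;.
\end{equation}

Consider the commuting matrices
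\[
D=\sum_kc_kP_k\;,\qquad T=B-D\;,\qquad R(z)=(z-D)^{-1}\;.
\]
For $q=0,1,2$ we have $T^qR(z)=\sum_k(z-c_k)^{-1}(B-c_k)^qP_k$. Let $|z-c_l|=\rho\le h/2$. Group the indices $k\ne l$ according to the integer $i\ge0$ for which the sup-norm distance from $c_k$ to $c_l$ lies in $[2^ih,2^{i+1}h)$. There are at most $\ell:=1+\log_2(4/h)$ groups. The $i$th has at most $16\cdot4^i$ elements, and these satisfy $|z-c_k|\ge2^{i-1}h$. Applying \eqref{calc} to the index $l$ and to each group, we find
\[
\|T^qR(z)\|\le\frac{14\,h^q}\eps\Big(\frac1\rho+\frac{8\ell}h\Big)\;.
\]
Set
\[
K=\frac{28}\eps\;,\qquad\rho_0=\frac{2Kh^2}\eps\;,\qquad\rho_1=\frac h{8\ell}\;.
\]
Since $R$ vanishes at infinity, the maximum principle gives, for $0<\rho\le\rho_1$,
\begin{equation}
\label{TR}
\|T^qR(z)\|\le Kh^q/\rho\qquad\text{if}\quad\min_k|z-c_k|\ge\rho\;.
\end{equation}
Moreover, $K^2\rho_0/\rho_1\lesssim\ell h/\eps^4$ tends to zero with $\eps$. We may therefore assume
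\begin{equation}
\label{radii}
8K^2\rho_0\le\rho_1\;.
\end{equation}

\smallskip
\emph{Step 2: shrinking the clusters.} The remainder $T$ need not be small, so we cannot replace $B$ by $D$. We discard only the small singular values of $T$, in the spirit of nilpotent approximation \cite{AS75}. Let $W$ be the truncated pseudoinverse of $T$ which inverts the singular values larger than $\eps$. Then $\|W\|\le1/\eps$ and $\|T-TWT\|\le\eps$. Put
\[
B_1=D+TWT\;,\qquad\text{so that}\quad\|B_1-B\|\le\eps\;.
\]
Let $\rho_0\le\rho\le\rho_1$ and $\min_k|z-c_k|\ge\rho$. By \eqref{TR}, $\|T^2R(z)W\|\le1/2$. As $TRT=T^2R$, the Woodbury identity shows that $z-B_1$ is invertible, with
\[
(z-B_1)^{-1}=R+RTW\,(I-T^2RW)^{-1}\,TR\;.
\]
Using \eqref{TR} again,
\begin{equation}
\label{res1}
\|(z-B_1)^{-1}\|\le\frac K\rho+\frac2\eps\Big(\frac{Kh}\rho\Big)^2\le\frac{2K}\rho\;.
\end{equation}
In particular, the spectrum of $B_1$ lies in the discs $|z-c_k|<\rho_0$.

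\smallskip
\emph{Step 3: collapsing the clusters.} Take a Schur form of $B_1$ in which the eigenvalues of each disc are consecutive, and let $L_k$ be the diagonal block belonging to the $k$th disc. Its resolvent is a diagonal block of the resolvent of the Schur form, and so satisfies \eqref{res1}. Cauchy's formula on $|z-c_k|=\rho_0$ gives $\|L_k-c_k\|\le2K\rho_0$.

Let $A'$ be obtained from $B_1$ by replacing each $L_k$ with $c_kI$. It is annihilated by $\prod_k(z-c_k)$, hence diagonalizable with eigenvalues in $\Lambda_\eps$. The change is block diagonal in an orthonormal basis, so \eqref{radii} gives
\[
\|A'-B_1\|\le2K\rho_0\le\frac{\rho_1}{4K}\le\eps\;.
\]
By \eqref{res1} and a Neumann series, $\|(z-A')^{-1}\|\le4K/\rho_1$ on the circles $|z-c_k|=\rho_1$. The spectral projector of each eigenvalue of $A'$ thus has norm at most $4K$. Finally, $\|A'-A\|\le4\eps$, and \eqref{blocks} gives $\kappa_V(A')\le4KM\lesssim\eps^{-10}$.
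\end{proof}

\begin{remark}
An operator on a separable complex Hilbert space is quasidiagonal if it is a norm limit of direct sums of finite matrices. Since $\Lambda_\eps$ does not depend on $A$, Theorem \ref{teo:complex} can be applied to all the summands with the same finite spectrum. Hence every quasidiagonal operator is a norm limit of quasidiagonal operators that satisfy a polynomial equation. This settles the approximation problem studied in \cite{DHS89,M20}.
\end{remark}

\section{Structured regularization of Hamiltonian eigenproblems}
\label{sec:3}

The circle average in Step 1 above is not available in $\mc H_{\bb C}$ or $\mc H$, which are only real linear spaces. We shall split off the spectrum near the imaginary axis, regularize it by a different method, and reduce the rest to Theorem \ref{teo:complex}. This leads to our main result.

\begin{theorem}
\label{teo:main}
Let $Q$ be a complex [real] Hamiltonian matrix of any order with $\|Q\|\le1$, and let $\eps\in(0,1)$. There exist a complex [real] Hamiltonian matrix $E$ and a complex [real] symplectic matrix $S$ such that $S^{-1}(Q+E)S$ is normal and
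\[
\|E\|\le\eps\;,\qquad\cond(S)\lesssim\eps^{-p}\;,\qquad p=32\quad[\,p=98\,]\;.
\]
Moreover, every real square matrix of norm at most one is within distance $\eps$ of a real diagonalizable matrix with $\kappa_V\lesssim\eps^{-32}$.
\end{theorem}

\begin{remark}
It follows that $\|g(Q+E)\|\lesssim\eps^{-p}\max|g|$ for every function $g$ on the spectrum of $Q+E$. In particular, all its spectral projectors, and so all its structured and unstructured eigenvalue condition numbers, are bounded uniformly in $n$. The same holds for the constant in the Bauer--Fike theorem.
\end{remark}

From now on, $\mc S$ is one of $\rmi\,\bb R^{N\times N}$, $\mc H_{\bb C}$, $\mc H$. Put $X^\sharp=\overline X$ in the first case and $X^\sharp=J^{-1}X^*J$ in the other two. This is a conjugate-linear isometric involution. It commutes with $*$, conjugates the trace, and preserves or reverses products. The space $\mc S$ consists of the matrices with $X^\sharp=-X$, which must also be real if $\mc S=\mc H$. For $B\in\mc S$, the involution exchanges the spectral projectors of $\lambda$ and $-\overline\lambda$.

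We shall also use the following fact. If a complex matrix $Z$ satisfies $|\tr(ZY)|\le1$ for all $Y\in\mc S_1$, then
\begin{equation}
\label{polar}
\|Z\|\le2\quad\text{if }\mc S\ne\mc H\;,\qquad\|ZJ+(ZJ)^T\|\le4\quad\text{if }\mc S=\mc H\;.
\end{equation}
For $\mc H_{\bb C}$, the choice $Y=Juu^*$ bounds the numerical radius of $ZJ$. In the other cases, take $Y=\rmi uv^T$ or $Y=Juu^T$ with $u,v$ real, and separate real and imaginary parts.

\begin{proposition}
\label{prop:split}
Let $A\in\mc S$ with $\|A\|\le1$, let $\eps>0$ be below a suitable absolute constant, and put $h=\eps^5$. There are $B\in\mc S$ with $\|B-A\|\le2\eps$ and spectral projectors $P_+,P_0,P_-$ of $B$, real if $\mc S=\mc H$, such that $P_++P_0+P_-=I$, $P_+^\sharp=P_-$, and
\begin{equation}
\label{split}
\|P_\pm\|,\ \|P_0\|\lesssim\eps^{-2}\;,\qquad\|\rme^{tB}P_0\|\lesssim\eps^{-20}\rme^{6h|t|}\quad(t\in\bb R)\;.
\end{equation}
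\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:var} with $f(z,B)=\det(3-B-z(3+B))$, $r=1$, and $\mu$ uniform on the circle $|z|=\rme^{-h}$. By Jensen's formula,
\[
F(B)=\sum_\lambda\log\max\{|3-\lambda|,\ \rme^{-h}|3+\lambda|\}\;,
\]
where the eigenvalues are counted with multiplicity. Let $B=A+E$ be a maximizer. The region
\[
\Omega_+=\{\lambda\colon\rme^{-h}|3+\lambda|>|3-\lambda|\}
\]
lies in the open right half-plane and is symmetric about the real axis. Let $P_\pm$ be the spectral projectors of $B$ for $\pm\Omega_+$, and put $P_0=I-P_+-P_-$. These have the required symmetries.

\smallskip
\emph{Step 1: the projectors.} Let $g(\zeta)=\log(3+\zeta)-h$ near the eigenvalues of $B$ in $\Omega_+$, and $g(\zeta)=\log(3-\zeta)$ near the others. For $B'$ close to $B$ we have $\Re\tr g(B')\le F(B')$, with equality at $B$. Hence $B$ is a local maximizer on $\mc S$ of the smooth function $\Re\tr g(B')-\eps^{-2}\|B'-A\|_F^2$. Therefore
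\[
\Re\tr(\Gamma X)=2\eps^{-2}\,\Re\tr(E^*X)\qquad(X\in\mc S)\;,
\]
where $\Gamma=g'(B)=6(9-B^2)^{-1}P_+-(3-B)^{-1}$. In this identity $\Gamma$ can be replaced by $(\Gamma-\Gamma^\sharp)/2$, which belongs to $\mc S$. Since $\mc S$ is closed under $*$, the form $\Re\tr(XY)$ is nondegenerate on it, and we obtain
\[
(9-B^2)^{-1}(3\Delta-B)=2\eps^{-2}E^*\;,\qquad\Delta:=P_+-P_-\;.
\]
As $\|E\|\le2\eps$, this gives $\|\Delta\|\lesssim\eps^{-1}$. The first bound in \eqref{split} follows from $P_\pm=(\Delta^2\pm\Delta)/2$ and $P_0=I-\Delta^2$.

\smallskip
\emph{Step 2: structured perturbations of the central part.} We may assume $P_0\ne0$. Let $X=P_0XP_0\in\mc S$ have rank at most one and $\|X\|\le\eps h/8$. We claim that every eigenvalue of $B+X$ on the range of $P_0$ has real part less than $5h$.

Write $F=F_1+F_2$, where
\[
F_1(B)=\log|\det(3-B)|\;,\qquad F_2(B)=\sum_\lambda\log^+\frac{\rme^{-h}|3+\lambda|}{|3-\lambda|}\;.
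\]
In passing from $B$ to $B+X$, the term $F_1$ decreases by at most $2\|X\|$, and the penalty in \eqref{Phi} increases by at most $5\|X\|/\eps$. By maximality, $F_2$ increases by at most $7\|X\|/\eps<h$. The eigenvalues on the ranges of $P_\pm$ do not move, and those on the range of $P_0$ contribute nothing to $F_2(B)$. On the other hand, $\|B+X\|\le2$, and if $|\lambda|\le2$ and $\Re\lambda\ge5h$ then
\[
\frac{|3+\lambda|^2}{|3-\lambda|^2}=1+\frac{12\,\Re\lambda}{|3-\lambda|^2}\ge1+\frac{60}{13}\,h\ge\rme^{4h}\;.
\]
Such an eigenvalue would contribute at least $h$ to $F_2(B+X)$. This proves the claim.

\smallskip
\emph{Step 3: the central resolvent.} Put $B_0=BP_0$ and $R_0(z)=(z-B_0)^{-1}P_0$. By the claim with $X=0$ and by symmetry, the spectrum of $B_0$ lies in $|\Re z|<5h$. Fix $Y\in\mc S_1$ and set
\[
s_0=\frac{\eps h}{8\|P_0\|^2}\;,\qquad w(z)=s_0\tr(R_0(z)Y)\;.
\]
For real $s$ with $|s|\le s_0$, the claim applies to $X=sP_0YP_0$. Since
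\[
\det(z-B_0-X)=\Big(1-\frac s{s_0}\,w(z)\Big)\det(z-B_0)\;,
\]
the function $w$ omits all real values of modulus at least one in the half-plane $\Re z>5h$. There the principal square root
\[
\psi=\Big(\frac{1+w}{1-w}\Big)^{1/2}
\]
is analytic with positive real part. On the line $\Re z=4$ we have
\[
|w(z)|\le\|(z-B)^{-1}\|\,\|s_0P_0YP_0\|\le\tfrac12\;,
\]
and so $\Re\psi\ge1/2$. Harnack's inequality in the half-plane gives
\[
\Re\psi(6h+\rmi y)\ge\frac h4\,\Re\psi(4+\rmi y)\ge\frac h8\;.
\]
Now $w=1-2/(\psi^2+1)$ and $|\psi^2+1|=|\psi+\rmi|\,|\psi-\rmi|\ge\Re\psi$. Thus $|w|\lesssim1/h$ on the line $\Re z=6h$, which means that
\[
|\tr(R_0(z)Y)|\lesssim\eps^{-5}h^{-2}\qquad(\Re z=6h,\ Y\in\mc S_1)\;.
\]
If $\mc S\ne\mc H$, then \eqref{polar} gives the same bound for $\|R_0(z)\|$. If $\mc S=\mc H$, then $(R_0(z)J)^T=R_0(-z)J$, so \eqref{polar} bounds $R_0(z)+R_0(-z)$ instead. In that case we use the identity
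\[
2zR_0(z)=2P_0+(z+B)\big(R_0(z)+R_0(-z)\big)\;.
\]
In all cases, $\|R_0(z)\|\lesssim\eps^{-5}h^{-3}=\eps^{-20}$ for $\Re z=6h$. The same holds for $\Re z=-6h$, because $R_0(z)^\sharp=-R_0(-\overline z)$. For $|z|\ge3$ we have $\|R_0(z)\|\le\|P_0\|$. Integrating $\rme^{tz}R_0(z)$ around the rectangle $|\Re z|\le6h$, $|\Im z|\le3$ gives the second bound in \eqref{split}.
\end{proof}

For a positive definite matrix $G$, let $\|U\|_G=\|G^{1/2}UG^{-1/2}\|$. We call $G$ \emph{compatible} with $\rmi\,\bb R^{N\times N}$ if it is real, with $\mc H_{\bb C}$ if $G^\sharp=G^{-1}$, and with $\mc H$ if both conditions hold. In the two Hamiltonian cases, $G^{\pm1/2}$ are then symplectic.

\begin{proposition}
\label{prop:sym}
Let $\mc U$ be a set of invertible matrices and let $b\colon\mc U\to(0,\infty)$. Assume that both are invariant under $\sharp$, and also under complex conjugation if $\mc S=\mc H$. If $G$ is positive definite and $\|U\|_G\le b(U)$ for all $U\in\mc U$, then the same inequalities hold for a compatible $\widehat G$ with $\cond(\widehat G)\le\cond(G)$.
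\end{proposition}

\begin{proof}
We use the geometric mean
\[
\gm(G_1,G_2)=G_1^{1/2}\big(G_1^{-1/2}G_2G_1^{-1/2}\big)^{1/2}G_1^{1/2}\;.
\]
It is symmetric, monotone in both arguments, and commutes with congruences and with inversion \cite[Ch.~4]{B07}.

Scale $G$ so that $a^{-1}\le G\le a$, where $a^2=\cond(G)$. Let $\mc G$ be the set of all $G'$ such that $a^{-1}\le G'\le a$ and $U^*G'U\le b(U)^2G'$ for every $U\in\mc U$. This set is closed under $\gm$. If $\mc S\ne\mc H_{\bb C}$, it is invariant under $\vartheta(G')=\overline{G'}$. In the Hamiltonian cases it is invariant under $\vartheta(G')=(G'^\sharp)^{-1}$, because $\|U^\sharp\|_{\vartheta(G')}=\|U\|_{G'}$.

For either involution, $\gm(G,\vartheta(G))$ is a fixed point in $\mc G$. When $\mc S=\mc H$ we apply the two constructions in the order given; the second preserves real matrices.
\end{proof}

We can now regularize the central part. The point of the next proof is that an error which is small in a badly conditioned scalar product can be corrected by a perturbation which is small in the original norm.

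\begin{proposition}
\label{prop:axis}
In the setting of Proposition \ref{prop:split}, there are $E_0=P_0E_0P_0\in\mc S$ and a positive definite $G$, with $\|E_0\|\lesssim\eps$ and $\cond(G)\lesssim\eps^{-47}$, such that $P_0$ is self-adjoint and $BP_0+E_0$ is skew-adjoint for the scalar product $y^*Gx$.
\end{proposition}

\begin{proof}
Let $B_0=BP_0\in\mc S$ and $\Sigma=I-2P_0$. These commute, and $\Sigma^2=I$. Define
\[
G=\int_{\bb R}\rme^{-14h|t|}\,\rme^{tB_0^*}(I+\Sigma^*\Sigma)\,\rme^{tB_0}\,dt\;.
\]
The matrices $\rme^{tB_0}$ and $\Sigma\rme^{tB_0}$ equal $I-P_0\pm\rme^{tB}P_0$, so \eqref{split} gives $\|G\|\lesssim\eps^{-40}/h=\eps^{-45}$. Since $\|B_0\|\lesssim\eps^{-2}$, the part $|t|\le\eps^2$ of the integral gives $\|G^{-1}\|\lesssim\eps^{-2}$. Moreover, $\Sigma^*G\Sigma=G$, and translating the variable of integration yields
\begin{equation}
\label{Gnorm}
\|\Sigma\|_G\le1\;,\qquad\|\rme^{tB_0}\|_G\le\rme^{7h|t|}\quad(t\in\bb R)\;.
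\end{equation}
By Proposition \ref{prop:sym} we may replace $G$ by a compatible matrix which satisfies \eqref{Gnorm} and $\cond(G)\lesssim\eps^{-47}$.

An involution of norm at most one is self-adjoint, so $P_0$ is $G$-self-adjoint. Letting $t\to0^\pm$ in \eqref{Gnorm} gives
\[
-14h\,G\le B_0^*G+GB_0\le14h\,G\;.
\]
The Lyapunov equation
\begin{equation}
\label{lyap}
GX+XG=-(B_0^*G+GB_0)
\end{equation}
has the unique solution
\[
X=-\int_0^\infty\rme^{-tG}(B_0^*G+GB_0)\,\rme^{-tG}\,dt\;.
\]
This matrix is Hermitian, and $\|X\|\le7h$ because $\int_0^\infty G\rme^{-2tG}dt=I/2$. By \eqref{lyap}, $B_0+X$ is $G$-skew-adjoint.

Next we check that $X\in\mc S$. In the Hamiltonian cases, apply $\sharp$ to \eqref{lyap}, use $G^\sharp=G^{-1}$, and multiply by $G$ on both sides. The result is $GX^\sharp+X^\sharp G=B_0^*G+GB_0$, whence $X^\sharp=-X$. If $G$ is real, then $X$ is real or purely imaginary whenever $B_0$ is. This covers all three cases.

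Finally, put $E_0=P_0XP_0\in\mc S$. Then $\|E_0\|\lesssim\eps^{-4}h=\eps$, and $B_0+E_0=P_0(B_0+X)P_0$ is $G$-skew-adjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Say that a class of matrices has exponent $p$ if, for every $\eps\in(0,1)$, each member of norm at most one is within distance $\eps$ of a member with $\kappa_V\lesssim\eps^{-p}$. Let $\bb F=\bb R$ if $\mc S=\mc H$, and $\bb F=\bb C$ otherwise. We show that if the square matrices over $\bb F$ have exponent $p'\ge10$, then $\mc S$ has exponent $3p'+2$.

Given $A\in\mc S$ with $\|A\|\le1$, take $B,P_\pm,P_0,E_0,G$ from Propositions \ref{prop:split} and \ref{prop:axis}. Blocks belonging to a zero projector are omitted below. Let the columns of $U$ be an orthonormal basis, with entries in $\bb F$, of the range of $P_+$. The matrix $A_+=U^*BU$ has entries in $\bb F$ and norm at most $2$. By assumption, there is $X$ over $\bb F$ such that
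\[
\|X\|\le2\eps^3\;,\qquad A_++X=V\Lambda V^{-1}\;,\qquad\cond(V)\lesssim\eps^{-3p'}\;,
\]
with $\Lambda$ diagonal. Put
\[
Z=UXU^*P_+\;,\qquad B'=B+E_0+Z-Z^\sharp\;.
\]
Then $B'\in\mc S$ commutes with the three projectors, and $\|B'-A\|\lesssim\eps$.

We diagonalize $B'$ on each of the three ranges. With $V_+=UV$ and $W_+=V^{-1}U^*P_+$ we have
\[
P_+=V_+W_+\;,\qquad B'P_+=V_+\Lambda W_+\;,\qquad\|V_+\|\,\|W_+\|\lesssim\eps^{-3p'-2}\;.
\]
Applying $\sharp$ gives the corresponding factorization for $P_-$, with the same bound. Its factors $(V_-,W_-)$ are $(\overline{V_+},\overline{W_+})$ for $\rmi\,\bb R^{N\times N}$, and $(J^{-1}W_+^*,V_+^*J)$ in the Hamiltonian cases. By Proposition \ref{prop:axis}, the range of $P_0$ has a $G$-orthonormal basis $V_0$ of eigenvectors of $B'$. With $W_0=V_0^*G$,
\[
P_0=V_0W_0\;,\qquad\|V_0\|\,\|W_0\|\le\cond(G)^{1/2}\lesssim\eps^{-24}\;.
\]
Thus \eqref{blocks} gives $\kappa_V(B')\lesssim\eps^{-3p'-2}$, as claimed.

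By Theorem \ref{teo:complex}, complex matrices have exponent $10$. Hence $\mc H_{\bb C}$ and $\rmi\,\bb R^{N\times N}$ have exponent $32$. So do real matrices, and therefore $\mc H$ has exponent $98$.

It remains to make the similarity symplectic. Let $V'$ be an eigenvector matrix of the Hamiltonian matrix $B'$, and let $\Pi_j$ be the spectral projectors of its distinct eigenvalues. For $G=(V'V'^*)^{-1}$, the involutions $I-2\Pi_j$ have $G$-norm one. They are permuted by $\sharp$, and by conjugation if $B'$ is real. By Proposition \ref{prop:sym}, all the $\Pi_j$ are self-adjoint for a compatible $\widehat G$ with $\cond(\widehat G)\le\cond(V')^2$. Then $S=\widehat G^{-1/2}$ is symplectic, real in the real case, and has $\cond(S)\le\cond(V')$. The matrix $S^{-1}B'S$ has orthogonal spectral projectors and is diagonalizable, so it is normal.
\end{proof}

For fixed order and small $\eps$, a third choice of $f$ in Proposition \ref{prop:var} gives a better bound. The argument uses Wilkinson's principle that an ill-conditioned eigenvalue is close to becoming multiple \cite{W72}, together with a rank-one form of the comparison of condition numbers in \cite{BN12}.

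\begin{theorem}
\label{teo:davies}
For $Q$ of order $2n$ and $\eps$ as in Theorem \ref{teo:main}, the bound on $S$ can be replaced by $\cond(S)\lesssim n^2/\eps$. In this case $E$ can be chosen so that all eigenvalues of $Q+E$ are simple, with condition numbers $\lesssim n/\eps$.
\end{theorem}

\begin{proof}
Let $\Disc(B)$ be the discriminant of the characteristic polynomial of $B$. It has degree less than $r=4n$ in the coefficients of that polynomial, and these are affine along rank-one directions. It does not vanish on the Hamiltonian matrix $\mathrm{diag}(1,\dots,n,-1,\dots,-n)$. Apply Proposition \ref{prop:var} with $A=Q$ and $f=\Disc$. A maximizer $B$ has simple eigenvalues.

For $Y\in\mc S_1$, put $q(s)=\Disc(B+sY)/\Disc(B)$ and $u=r^{-1}\log|q|$. By maximality,
\[
u(s)\le as+s^2/\eps^2\qquad(s\in\bb R)\;,
\]
where $a=2\eps^{-2}\Re\tr((B-Q)^*Y)$ satisfies $|a|\le4/\eps$. Thus $u\le5$ on $[-\eps,\eps]$. By the Bernstein--Walsh inequality, $u\le5+\log(1+\sqrt2)$ on the disc $|s|\le\eps$.

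The subharmonic function $u-\Re(as+s^2/\eps^2)$ is then at most $11$ on this disc and at most $0$ on its real diameter. Comparison with the harmonic measure of the semicircle in each half-disc gives $u(s)\lesssim|s|/\eps$. Hence $|q|\le2$ for $|s|\le c\eps/n$, with an absolute constant $c\in(0,1)$. Since $q(0)=1$, Schwarz's lemma shows that $q$ has no zero in $|s|<c\eps/(3n)$.

On this disc each eigenvalue $\lambda(s)$ of $B+sY$ is analytic and bounded by $2$. If $P$ is its spectral projector at $s=0$, Cauchy's estimate gives
\[
|\tr(PY)|=|\lambda'(0)|\lesssim n/\eps\;.
\]
For $\mc H_{\bb C}$, \eqref{polar} yields $\|P\|\lesssim n/\eps$. For $\mc H$, write $PJ=xy^T$. The matrix $xy^T+yx^T$ has rank at most two and squared Frobenius norm $2\|x\|^2\|y\|^2+2|x^*y|^2$. Its spectral norm is therefore at least $\|P\|$, and \eqref{polar} gives the same conclusion.

As $\|P\|$ is the condition number of $\lambda(0)$, \eqref{blocks} gives $\kappa_V(B)\lesssim n^2/\eps$. The last paragraph of the preceding proof provides $S$.
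\end{proof}

\section{Examples}
\label{sec:4}

\noindent{\bf Example 4.1.} Let $Z$ be the nilpotent Jordan block of order $n\ge2$, and consider
\[
Q=\begin{pmatrix}Z&0\\0&-Z^T\end{pmatrix}\in\mc H\;.
\]
Let $B$ be any diagonalizable matrix with $\|B-Q\|\le\eps\le1/(4n)$. For $k\le n$ we have $\|B^k-Q^k\|\le(1+\eps)^n-1\le2n\eps$. Hence $\|B^{n-1}\|\ge1/2$, while the spectral radius of $B$ is at most $(2n\eps)^{1/n}$. It follows that
\[
\kappa_V(B)\ge\tfrac12\,(2n\eps)^{-1+1/n}\;,
\]
and the same lower bound holds for the sum of the norms of the spectral projectors. Thus no exponent $p<1$ is valid for all orders, even with a constant depending on $n$. The power of $\eps$ is therefore optimal in Theorem \ref{teo:davies} and in the projector bound of Theorem \ref{teo:complex}.

\medskip
\noindent{\bf Example 4.2.} The central part in Proposition \ref{prop:split} cannot be avoided. If $E$ is Hamiltonian and $\|E\|<1$, then $J+E=JH$ with $H$ positive definite, so its whole spectrum is imaginary.

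To see how \eqref{lyap} acts on a defective central part, take $0<\delta<1$ and
\[
B_0=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}\delta&0\\0&\delta^{-1}\end{pmatrix}.
\]
Then
\[
X=-\frac{\delta^2}{1+\delta^2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad G^{1/2}(B_0+X)\,G^{-1/2}=\frac\delta{1+\delta^2}\,J\;.
\]
A real Hamiltonian perturbation of norm less than $\delta^2$ has split the Jordan block into two imaginary eigenvalues, and the symplectic matrix $S=G^{-1/2}$ has condition number $1/\delta$.

\section{Conclusions}
\label{sec:5}

For a real or complex Hamiltonian matrix, a structured perturbation of relative size $\eps$ suffices to make the whole eigenproblem well conditioned, with a bound that is polynomial in $1/\eps$ and independent of the order. The same holds for unstructured real and complex matrices. The best dimension-free exponent lies between $1$ and the values obtained here, and we do not know whether it equals $1$. The proofs rely on global maximizers, so the efficient computation of such perturbations is also left open.

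\end{document}
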